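\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{charact}[theorem]{Characterization}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Hz}{\mathsf{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{What the Puri--Rubin characterization adds to a Laplace transform test of exponentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L^2$-type exponentiality test of Cupari\'c, Milo\v sevi\'c and Obradovi\'c measures the distance between the Laplace transforms of $X$ and $|X_1-X_2|$. Henze's test measures the distance between the Laplace transform of $X$ and $1/(1+t)$. For fixed tuning parameters $a$ and $b$, we ask how large either distance can be when the other is at most $\varepsilon\to0$. Over all distributions on the half-line, the supremum of the first is asymptotic to $\pi^4(1+b)/(12\sqrt2\,a^{3/2}\log^2\varepsilon)$. Over densities with mean one bounded by $Ke^{-x/2}$, $K\ge2$, the supremum of the second has exact order $1/\log^2\varepsilon$. The sum of the two distances, however, always dominates a multiple of the cube of the Kolmogorov distance to the standard exponential law. Each test has asymptotically trivial power against some alternatives at Kolmogorov distance at least $c/\log n$ from exponentiality, while the two tests together have the sharp detection rate $n^{-1/6}$, with no moment or smoothness assumptions.
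\end{abstract}

{\small\textbf{keywords:} goodness-of-fit; exponential distribution; Laplace transform; Bahadur efficiency; one-sided approximation

\textbf{MSC(2020):} 62G10, 62G20, 62E10}

\section{Introduction}

The empirical Laplace transform enters tests of exponentiality in several ways. It can be compared with the transform of the null distribution \cite{henze}, or inserted in a differential equation \cite{bh}. It can also be used to compare two statistics whose equidistribution characterizes the exponential law \cite{mo,cmo,cmo2}. The test of \cite{cmo} is of the last kind. It uses a weighted $L^2$ distance between the transforms of $X$ and $|X_1-X_2|$, and rests on a theorem of Puri and Rubin \cite{pr}.

Henze's test \cite{henze} uses the same transform, the same type of weight and the same scaling of the data, but no characterization. It is natural to ask whether the two tests measure the same thing. Can the Puri--Rubin test detect a departure that leaves almost no trace in the Laplace transform of the observations? Can it miss one that Henze's test detects?

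The closest earlier work is \cite{cmo2}, where local approximate Bahadur efficiencies of both tests are computed for four one-parameter families. Such calculations involve only the linearizations of the statistics. Stability estimates are known for the lack of memory property \cite{azlarov} and for the integrated Cauchy equation behind the Puri--Rubin theorem \cite{shimizu,gulau}. They assume pointwise bounds on the error in the functional equation, rather than bounds on its Laplace transform. It is also known that every goodness-of-fit test has directions of low power \cite{janssen}, and that the Laplace transform damps certain oscillations exponentially \cite{es}. To our knowledge, the two distances have not been compared uniformly over the alternatives.

Here we make this comparison. We show that either distance can be as small as $e^{-N}$ while the other is of order $N^{-2}$. When Henze's distance is the small one, this order is optimal among all distributions, and we find the best constant (Theorem \ref{sharp}). In the other direction it is optimal among densities with mean one and an exponential bound (Theorem \ref{reverse}). Finally, an alternative cannot be hidden this well from both tests. Their detection rates in Kolmogorov distance are no better than logarithmic, but the rate of their combination is exactly $n^{-1/6}$ (Theorems \ref{cubic} and \ref{power}).

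Section \ref{s2} introduces the statistics and derives an identity and an inequality that link them. Section \ref{s3} determines the largest gap between their approximate Bahadur slopes. Section \ref{s4} deals with asymptotic power.

\section{Test statistics}\label{s2}

We identify a distribution on $[0,\infty)$ with its distribution function $F$. Let $L_F$ be its Laplace transform, and let $TF$ be the distribution of $|X_1-X_2|$, where $X_1,X_2$ are independent with distribution $F$.

\begin{charact}[Puri and Rubin \cite{pr}]\label{puri}
An absolutely continuous $F$ satisfies $TF=F$ exactly when it is exponential.
\end{charact}

Put $F_0(x)=1-e^{-x}$ and $|g|_a=(\int_0^\infty g(t)^2e^{-at}dt)^{1/2}$. For fixed $a,b>0$ define
\[
\Delta_F=L_{TF}-L_F,\qquad \ell_F=L_F-L_{F_0},\qquad \M_a(F)=|\Delta_F|_a,\qquad \Hz_b(F)=|\ell_F|_b .
\]
Both $\M_a$ and $\Hz_b$ are continuous under weak convergence. If $G_n$ is the empirical distribution of the scaled sample $X_1/\bar X,\dots,X_n/\bar X$, then the statistics of \cite{cmo} and \cite{henze} are
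\[
M_{n,a}=\M_a(G_n)^2,\qquad H_{n,b}=\Hz_b(G_n)^2 .
\]

The Kolmogorov distance to the exponential family is $d(F,\E)=\inf_{\lambda>0}\|F-F_0(\lambda\,\cdot)\|_\infty$. We denote by $\F_K$ the weakly compact class of distributions with mean one and a density bounded by $Ke^{-x/2}$. Positive constants $c,C$ may change from line to line. They depend only on $a,b,K$ and on parameters declared fixed. Fourier transforms are $\hat\eta(u)=\int e^{iux}d\eta(x)$, and $\|\cdot\|_2$ is the unweighted $L^2$ norm.

For a finite signed measure $\eta$ on $\R$ and $t>0$, let
\[
Q_\eta(t)=\iint e^{-t|x-y|}\,d\eta(x)\,d\eta(y)=\frac t\pi\int_\R\frac{|\hat\eta(u)|^2}{t^2+u^2}\,du .
\]
This is a squared kernel distance in the sense of \cite{gretton}. The quantity $Q_\eta(t)^{1/2}$ is a norm in $\eta$, bounded by the total variation norm, and $Q_\eta(t)\ge tQ_\eta(1)$ for $t\le1$. Plancherel's theorem gives two more facts. If $\eta$ has total mass zero and distribution function $D\in L^2$, then
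\begin{equation}\label{Q2}
Q_\eta(t)=2t\|D\|_2^2-t^2\iint e^{-t|x-y|}D(x)D(y)\,dx\,dy\le 2t\|D\|_2^2 .
\end{equation}
For every $\eta$ and every compactly supported Lipschitz function $\psi$,
\begin{equation}\label{Q3}
\Big(\int\psi\,d\eta\Big)^2\le\tfrac12Q_\eta(1)\big(\|\psi\|_2^2+\|\psi'\|_2^2\big).
\end{equation}

The two statistics are linked by the following identity.

\begin{lemma}\label{identity}
Let $F$ be any distribution on $[0,\infty)$, and write $Q=Q_{F-F_0}$. For $t>0$, $t\ne1$,
\begin{equation}\label{id1}
\Delta_F(t)=\Lambda_F(t)+Q(t),\qquad \Lambda_F(t)=\frac{1+t}{1-t}\,\ell_F(t)-\frac{4t}{1-t^2}\,\ell_F(1).
\end{equation}
Consequently,
\begin{equation}\label{id2}
Q(t)+Q(1/t)=\Delta_F(t)+\Delta_F(1/t)+\frac{1+t}{1-t}\big(\ell_F(1/t)-\ell_F(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Direct integration gives
\begin{equation}\label{et}
e_t(x):=\int_0^\infty e^{-t|x-y|}e^{-y}dy=\frac{e^{-tx}-e^{-x}}{1-t}+\frac{e^{-x}}{1+t}.
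\end{equation}
Insert $F=F_0+\eta$ in $L_{TF}(t)=\iint e^{-t|x-y|}dF(x)dF(y)$. Since $TF_0=F_0$, we get
\[
\Delta_F(t)=\int\big(2e_t(x)-e^{-tx}\big)d\eta(x)+Q(t),
\]
which is \eqref{id1}. Both coefficients in $\Lambda_F$ change sign under $t\mapsto1/t$, and this yields \eqref{id2}.
\end{proof}

The two terms on the left of \eqref{id2} are non-negative, so they cannot cancel. This leads to our first theorem.

\begin{theorem}\label{cubic}
For every distribution $F$ on $[0,\infty)$,
\begin{equation}\label{cub}
c\,\|F-F_0\|_\infty^3\le Q_{F-F_0}(1)\le C\big(\M_a(F)+\Hz_b(F)\big).
\end{equation}
The inequality between the outer terms fails for every exponent smaller than $3$, even within $\F_2$.
\end{theorem}

\begin{proof}
For $t\in[1/3,1/2]$ the left side of \eqref{id2} is at least $Q(1)/3$. Integrating over this interval and applying the Cauchy--Schwarz inequality, we obtain the second inequality.

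Let $D=F-F_0$, $\delta=\|D\|_\infty>0$ and $x_1=\log(4/\delta)$. For $x>x_1$ we have $D(x_1)-\delta/4\le D(x)\le\delta/4$. Hence $|D(x_0)|\ge\delta/2$ for some $x_0\le x_1$. Since $F$ is monotone and $F_0$ is $1$-Lipschitz, there is an interval $I=[y,y+\delta/4]\subset[0,\infty)$ with endpoint $x_0$, on which $D$ has constant sign and $|D|\ge\delta/4$.

Let $\psi$ be the continuous function that equals $1$ on $[0,y]$, vanishes outside $[-1,y+\delta/4]$, and is linear on the two remaining intervals. Then
\[
\Big|\int\psi\,dD\Big|=\frac4\delta\Big|\int_ID(x)\,dx\Big|\ge\frac\delta4,\qquad \|\psi\|_2^2+\|\psi'\|_2^2\le \frac C\delta .
\]
The first inequality follows from \eqref{Q3}.

For sharpness, fix a non-zero $\zeta\in C_c^\infty(0,1)$ with $|\zeta''|\le e^{-2}$. For $0<\delta\le1$, the density $e^{-x}+\zeta''((x-1)/\delta)$ defines a distribution $B_\delta\in\F_2$. We have $\|B_\delta-F_0\|_\infty=c\delta$ and $\|B_\delta-F_0\|_2^2=C\delta^3$. Two integrations by parts give
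\[
\Big|\int\psi\,d(B_\delta-F_0)\Big|\le C\delta^3\max_{[1,2]}|\psi''| .
\]
The second derivatives of $e^{-tx}$ and $e_t(x)$ are bounded on $[1,2]$ uniformly in $t$, by \eqref{et} and the mean value theorem. Together with \eqref{Q2}, this shows that
\begin{equation}\label{bump}
|\ell_{B_\delta}(t)|+|\Delta_{B_\delta}(t)|\le C(1+t)\delta^3 .
\end{equation}
Thus $\M_a(B_\delta)+\Hz_b(B_\delta)\le C\delta^3$.
\end{proof}

Taking $F=G_n$, we get an inequality valid for every positive sample: the cube of the Lilliefors statistic $\|G_n-F_0\|_\infty$ is at most $C(M_{n,a}^{1/2}+H_{n,b}^{1/2})$.

We shall also need the bound
\begin{equation}\label{scale}
\|F-F_0\|_\infty\le C\big(d(F,\E)+|\ell_F(1)|\big).
\end{equation}
It follows from $|L_F(1)-\frac\lambda{1+\lambda}|\le\|F-F_0(\lambda\,\cdot)\|_\infty$ and $\|F_0(\lambda\,\cdot)-F_0\|_\infty\le\min(1,|\log\lambda|)\le C|\frac\lambda{1+\lambda}-\frac12|$. In particular, $d(B_\delta,\E)\ge c\delta$ for small $\delta$.

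\section{Approximate Bahadur efficiency}\label{s3}

Under exponentiality, $nM_{n,a}$ and $nH_{n,b}$ converge in distribution to weighted sums of independent $\chi_1^2$ variables \cite{cmo,henze}. Denote the largest weights by $6\delta_1$, as in \cite{cmo}, and by $\delta_H$. Under an alternative $F$ scaled to have mean one, $G_n$ converges weakly to $F$ almost surely. The approximate Bahadur slopes are therefore (see \cite{cmo,cmo2})
\[
c^*_M(F)=\frac{\M_a(F)^2}{6\delta_1},\qquad c^*_H(F)=\frac{\Hz_b(F)^2}{\delta_H}.
\]
If $F$ is within $O(\theta)$ of $F_0$ in total variation, the term $Q$ in \eqref{id1} is $O(\theta^2)$, so it does not appear in the usual local efficiencies. We now show that it governs the extreme cases.

We write $\varepsilon=e^{-N}$. A quantity is called \emph{negligible} if it is $O(N^{-j})$ for every $j$ as $N\to\infty$, uniformly over the distributions considered.

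\subsection{Distributions with close Laplace transforms}

\begin{lemma}\label{hardy}
Let $F,G$ be distributions on $[0,\infty)$ such that $G$ has mean one and $|L_F-L_G|_b\le\varepsilon$. Let $\psi$ be holomorphic in $\Pi=\{\Re z>-b/2\}$, with $|\psi|\le B$ in $\Pi$ and $|\psi|\le1$ on $[0,\infty)$, where $B\ge1$. Then
\[
\Big|\int\psi\,d(F-G)\Big|\le C\sqrt{B\varepsilon}.
\]
In particular, $|L_F(t)-L_G(t)|\le Ce^{-N/4}$ for $0\le t\le N/b$.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is holomorphic in $\Pi$ and $|\phi(z)|\le A/|z+b|$. By the Paley--Wiener theorem, $\phi(z)=\int_0^\infty e^{-t(z+b/2)}\gamma(t)dt$ with $\|\gamma\|_2\le A/\sqrt b$. Hence $|\int\phi\,d(F-G)|\le A\varepsilon/\sqrt b$.

Apply this to $m(z)=R/(z+b+R)$ and to $m\psi$, where $R>0$. We obtain $|\int m\psi\,d(F-G)|\le BR\varepsilon/\sqrt b$ and
\begin{align*}
\Big|\int(1-m)\psi\,d(F-G)\Big|&\le\int(1-m)\,d(F+G)\\
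&=2\int(1-m)\,dG-\int m\,d(F-G)\le\frac{2(1+b)}R+\frac{R\varepsilon}{\sqrt b}.
\end{align*}
Now take $R=(B\varepsilon)^{-1/2}$. For the last statement use $\psi(z)=e^{-tz}$ and $B=e^{bt/2}$.
\end{proof}

The next lemma uses one-sided approximation, a standard method of Tauberian remainder theory \cite{korevaar}. Related extremal problems for the kernel $e^{-t|x|}$ are solved in \cite{gv}. We need the Beurling--Vaaler function
\[
V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{j\in\mathbb Z}\frac{\sgn j}{(x-j)^2}+\frac2x\Big).
\]
By \cite[Theorem 6]{vaaler}, $J=V'/2$ is integrable, $\hat J(u)=0$ for $|u|\ge2\pi$, and $1-\hat J(u)=(1-\frac{|u|}{2\pi})(1-\frac u2\cot\frac u2)$ for $|u|<2\pi$. For $x>0$,
\[
1-V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big).
\]
The last factor is twice the error of the trapezoidal rule for the convex function $s^{-2}$ on $[x,\infty)$, so it is non-negative and $O(x^{-3})$. Hence $k(x)=(|x|-xV(x))/2$ is even, continuous and integrable. Its Fourier transform is the derivative of $(1-\hat J(u))/u$. Therefore
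\begin{equation}\label{kernel}
k\ge0,\qquad\int_\R k=\frac1{12},\qquad\hat k(u)=-\frac1{u^2}\quad\text{for }|u|\ge2\pi .
\end{equation}
We also use the substitution
\begin{equation}\label{subst}
x(w)=\tfrac b2(\cosh w-1),\qquad x'(w)^2=x(w)\,(x(w)+b),
\end{equation}
and denote by $w(x)$ its inverse on $[0,\infty)$.

\begin{lemma}\label{tauber}
Let $G\in\F_K$, and let $F$ be any distribution on $[0,\infty)$ with $|L_F-L_G|_b\le e^{-N}$. Let $F^N$ be the distribution of $\min(X,N)$, where $X\sim F$. Then $1-F(N)$ is negligible, and $\|F^N-G\|_2\le C/N$ for large $N$. If $G=F_0$, then, uniformly in $F$,
\[
\|F^N-F_0\|_2^2\le\frac{\pi^4(1+b)+o(1)}{48N^2}.
\]
\end{lemma}

\begin{proof}
For $N\ge b$, Lemma \ref{hardy} applies to $\psi(z)=(z/(z+N))^j$ with $B=1$. It gives $2^{-j}(1-F(N))\le N^{-j}\int x^jdG+Ce^{-N/2}$, which proves the first claim.

\emph{Step 1: low frequencies are absent.} Fix $\delta\in(0,1/2)$. The map \eqref{subst} sends the strip $|\Im w|<\pi/2$ onto $\Pi$ and identifies only $w$ with $-w$. Thus, for real $u$, the function $\cos(uw(x))$ extends holomorphically to $\Pi$, where it is bounded by $e^{\pi|u|/2}$. By Lemma \ref{hardy} and the first claim,
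\begin{equation}\label{gap}
\int\cos(uw(x))\,d(F^N-G)(x)\quad\text{is negligible for }|u|\le2(1-\delta)N/\pi .
\end{equation}

Define $D(w)=\sgn(w)(F^N-G)(x(w))$ on $\R$. Its distributional derivative is $D'=\nu-p$, where $\nu$ is a positive measure with compact support and $p(w)=G'(x(w))|x'(w)|$. Let $W=w(N)=\log N+O(1)$. We have $|D|\le1$, and $|D(w)|\le2Ke^{-x(w)/2}$ for $|w|\ge W$. In particular, $\int(1+|w|)|D|\le CN$.

The modulus of $u\hat D(u)$ is twice that of the integral in \eqref{gap}. Since $D$ is odd, we also have $|\hat D(u)|\le CN|u|$, so $|\hat D(u)|^2\le CN|u\hat D(u)|$. Hence $\hat D$ is negligible on the range in \eqref{gap}.

Put $\chi(w)=(\delta^2+x'(w)^2)^{1/4}$ and $g=\chi D$. Every derivative of $\chi$ is bounded by a multiple of $\chi$, and $\chi(w)\le Ce^{|w|/2}$. Take a smooth cutoff $\theta$, equal to $1$ on $[-W,W]$ and to $0$ outside $[-W-1,W+1]$, with derivatives bounded independently of $N$. Then $\int|(1-\theta)g|$ is negligible, and $|\widehat{\theta\chi}(u)|\le C_jN(1+|u|)^{-j}$ for all $j$. Since $2\pi\widehat{\theta g}=\widehat{\theta\chi}*\hat D$, we conclude that
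\begin{equation}\label{gap2}
\hat g(u)\ \text{ is negligible for }|u|\le\frac{2\pi}h,\qquad\text{where } h=\frac{\pi^2}{(1-2\delta)N}.
\end{equation}

\emph{Step 2: positivity.} Let $k_h(w)=hk(w/h)$ and $\langle\sigma,\tau\rangle=\iint k_h(w-v)\,d\sigma(w)\,d\tau(v)$, where functions are regarded as densities. By \eqref{kernel}, the function $1+u^2\hat k_h(u)$ is bounded and vanishes for $|u|\ge2\pi/h$. So, by \eqref{gap2}, $\|g\|_2^2+\langle g',g'\rangle$ is negligible.

Set $\beta=\chi p-\chi'D$. Then $g'+\beta=\chi\nu$ is a positive measure. Since $k\ge0$, we have $\langle g'+\beta,g'+\beta\rangle\ge0$. It follows that
\[
\|g\|_2^2\le\langle\beta,\beta\rangle+2\langle g',\beta\rangle+o(h^2).
\]
We have $|\hat k_h|\le h^2/12$, $|u\hat k_h(u)|\le Ch$ and $\|\chi'D\|_2\le C\|g\|_2$. With $y=\|g\|_2/h$ and $A=\|\chi p\|_2\le C$, Plancherel's theorem gives
\begin{equation}\label{y}
y^2\le\tfrac1{12}(A+Chy)^2+Chy^2+2h^{-2}|\langle g',\chi p\rangle|+o(1).
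\end{equation}
The third term on the right is at most $CAy$, so $y\le C$ for large $N$. The second claim follows, because
\[
\|F^N-G\|_2^2=\tfrac12\int_\R D(w)^2|x'(w)|\,dw\le\tfrac12h^2y^2 .
\]

If $G=F_0$, then $\chi p$ is Lipschitz with a square integrable derivative. In this case $|\langle g',\chi p\rangle|\le\frac{h^2}{12}\|g\|_2\|(\chi p)'\|_2=O(h^3)$, and \eqref{y} gives $y^2\le A^2/12+o(1)$. Finally, by \eqref{subst},
\[
\lim_{\delta\to0}A^2=2\int_0^\infty x(x+b)e^{-2x}dx=\frac{1+b}2 .
\]
Letting $N\to\infty$ and then $\delta\to0$ proves the last claim.
\end{proof}

\subsection{Alternatives hidden from Henze's test}

\begin{theorem}\label{sharp}
As $\varepsilon\to0$,
\[
\sup\{\M_a(F):\ \Hz_b(F)\le\varepsilon\}\sim\frac{\pi^4(1+b)}{12\sqrt2\,a^{3/2}}\cdot\frac1{\log^2\varepsilon}.
\]
The supremum may be taken over all distributions on $[0,\infty)$, or only over absolutely continuous ones with mean one.
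\end{theorem}

\begin{proof}
Let $\Hz_b(F)\le e^{-N}$. By Lemma \ref{hardy} and \eqref{id1}, $|\Lambda_F(t)|\le Ce^{-N/8}$ whenever $t\le N/b$ and $|t-1|\ge e^{-N/8}$. For all other $t$ we have $|\Lambda_F|\le|\Delta_F|+Q\le5$. Hence $|\Lambda_F|_a$ is negligible, and
\begin{equation}\label{MQ}
\M_a(F)=|Q_{F-F_0}|_a+o(N^{-2}).
\end{equation}

\emph{Upper bound.} The total variation norm of $F-F^N$ is negligible. By \eqref{Q2}, it follows that $Q_{F-F_0}(t)\le2t\|F^N-F_0\|_2^2+o(N^{-2})$, uniformly in $t$. The function $t\mapsto t$ has norm $|t|_a=\sqrt2\,a^{-3/2}$, so Lemma \ref{tauber} gives the required bound.

\emph{Lower bound.} We replace most of $F_0$ by a trapezoidal rule in the variable $w$; see \cite{tw} for this type of quadrature. Fix an integer $j_0\ge0$ and $\vartheta\in(0,\pi/2)$, and set
\[
q(x)=x\sum_{j=0}^{j_0}\binom{2j}j\Big(\frac b{4(x+b)}\Big)^j,\qquad r(w)=q(x(w))e^{-x(w)} .
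\]
As $j_0\to\infty$, $q(x)$ increases to $\sqrt{x(x+b)}$. So $0\le r\le p$, where $p(w)=e^{-x(w)}|x'(w)|$. The function $r$ is even, vanishes at $0$, and is holomorphic for $|\Im w|<\pi/2$.

For small $h>0$, let $\mu$ be the image under $w\mapsto x(w)$ of the positive measure
\[
(p(w)-r(w))\mathbf 1_{\{w>0\}}\,dw+h\sum_{j\ge1}r(jh)\,\delta_{jh},
\]
where $\delta_{jh}$ is a point mass. With $\Psi(w)=\psi(x(w))r(w)$, we have
\[
\int\psi\,d(\mu-F_0)=\frac12\Big(h\sum_{j\in\mathbb Z}\Psi(jh)-\int_\R\Psi\Big).
\]
Take $\psi(x)=e^{-tx}$, $t\ge0$, or $\psi(x)=x$. For $|\Im w|\le\vartheta$ we have $\Re x(w)\ge\frac b2(\cos\vartheta\cosh\Re w-1)$, so $\Psi$ decays rapidly in this strip. Poisson summation and a shift of the contour to $\Im w=\pm\vartheta$ give
\[
\Big|\int e^{-tx}d(\mu-F_0)\Big|\le C\kappa\,e^{bt(1-\cos\vartheta)/2},\qquad \kappa=e^{-2\pi\vartheta/h}.
\]
They also show that the mass and the first moment of $\mu$ are $1+O(\kappa)$. Let $F$ be $\mu$ divided by its mass. Then $\Hz_b(F)\le C\kappa$. We take $h=2\pi\vartheta/(N+\sqrt N)$, so that $\kappa=o(e^{-N})$.

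Let $D=F-F_0$. Euler's summation formula, applied to the tail of $\mu$, gives
\[
D(x(w))=h\,r(w)\big(\tfrac12-\{w/h\}\big)+O\big(h^2e^{-x(w)/2}\big),\qquad w\ge0,
\]
where $\{\cdot\}$ is the fractional part. Thus $D/h$ is dominated by $Ce^{-x/2}$ and tends weakly to zero, while $\|D/h\|_2^2\to\frac1{12}\int_0^\infty q^2e^{-2x}dx$. By \eqref{Q2}, \eqref{MQ} and dominated convergence,
\[
N^2\M_a(F)\to(2\pi\vartheta)^2\,\frac{\sqrt2}{6a^{3/2}}\int_0^\infty q(x)^2e^{-2x}dx .
\]
As $j_0\to\infty$ and $\vartheta\to\pi/2$, the right side tends to the constant in the theorem.

It remains to adjust $F$. Every Laplace transform of a distribution satisfies $|L(st)-L(t)|\le|\log s|$. So rescaling $F$ to mean one changes $\M_a$ and $\Hz_b$ by $O(\kappa)$. Multiplication by an independent variable, uniform on a short interval centred at $1$, then makes $F$ absolutely continuous. This keeps the mean and changes both functionals arbitrarily little.
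\end{proof}

In terms of slopes, Theorem \ref{sharp} states that, among alternatives with finite mean,
\[
\sup\{c_M^*(F):\ c_H^*(F)\le s\}\sim\frac{\pi^8(1+b)^2}{108\,\delta_1a^3\log^4s},\qquad s\to0 .
\]

\subsection{Alternatives hidden from the Puri--Rubin test}

In this direction some restriction is necessary. The distribution with equal atoms at $0$ and $2$ satisfies $TF=F$, and it is a weak limit of absolutely continuous distributions with mean one. We work in $\F_K$.

Oscillations in $\log x$ are known to have exponentially small Laplace transforms \cite{es}. Adding one to the exponential density hides an alternative from Henze's test. To hide it from the Puri--Rubin test, we must also cancel the term $Q$ in \eqref{id1}. This requires solving a nonlinear equation.

\begin{lemma}\label{chirp}
For all large $\omega$ there are $R_\omega,S_\omega\in\F_2$, both at Kolmogorov distance at least $c/\omega$ from $\E$, such that
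\[
\|\ell_{R_\omega}\|_\infty\le Ce^{-\omega},\qquad\|\Delta_{S_\omega}\|_\infty\le Ce^{-\omega},\qquad \Hz_b(S_\omega)\ge c/\omega^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma(x)=xe^{-3x}\cos(\omega\log x+\phi)$, with $\phi$ chosen so that $\int_0^\infty\gamma=0$. Then $|\gamma(x)|\le e^{-2x}$. The Laplace transform of $\gamma$ is bounded by $|\Gamma(2+i\omega)|$ and its first moment by $|\Gamma(3+i\omega)|$. Both are $O(e^{-\omega})$ by Stirling's formula. Integration between two consecutive zeros in $[1,2]$ shows that $\sup_x|\int_0^x\gamma|\ge c/\omega$.

Take for $R_\omega$ the distribution with density $e^{-x}+\gamma(x)/6$, rescaled to mean one. The scale factor is $1+O(e^{-\omega})$, so the claims about $R_\omega$ follow from these estimates and \eqref{scale}.

To construct $S_\omega$, use the norm $\|v\|_*=\sup_{x>0}e^{2x}|v(x)|$ on continuous functions, and define
\begin{align*}
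f_v(x)&=\Big(1-2\int_0^\infty v(y)e^{-y}dy\Big)e^{-x}+v(x),\\
(\Phi v)(x)&=\frac{\gamma(x)}{50}+2\int_0^\infty v(x+y)f_v(y)\,dy .
\end{align*}
The linear part of $\Phi$ has norm at most $2/3$, and its bilinear part has norm at most $2(\frac14+\frac29)<1$. Since $\frac1{50}+\frac2{30}+\frac1{100}<\frac1{10}$ and $\frac23+\frac2{10}<1$, the map $\Phi$ is a contraction of the ball $\|v\|_*\le1/10$.

Let $v$ be its fixed point and $f=f_v$. Then $|f(x)-e^{-x}|\le e^{-x}/6$ and $\int_0^\infty e^{-y}f(y)dy=1/2$. Therefore
\[
2\int_0^\infty f(x+y)f(y)\,dy=f(x)-\frac{\gamma(x)}{50}.
\]
Integration over $x>0$ gives $(\int f)^2=\int f$, so $f$ is a probability density. Its mean $m$ lies in $[5/6,7/6]$. Let $S=S_\omega$ have density $mf(mx)$. Then $S\in\F_2$, and $S-TS$ has density $m\gamma(mx)/50$.

This proves the bound on $\Delta_S$, and also gives $\|S-TS\|_\infty\ge c/\omega$. From $1-TF(x)=2P(X_1>X_2+x)$ we get $\|TF-TG\|_\infty\le4\|F-G\|_\infty$ for all $F,G$. Hence $d(S,\E)\ge\|S-TS\|_\infty/5\ge c/\omega$.

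Let $\sigma$ be the even part of the signed measure $TS-S$. Its Fourier transform is $|\hat S|^2-\Re\hat S$. The same expression vanishes for $F_0$, so $|\hat\sigma|\le3|\hat S-\hat F_0|$ and $Q_\sigma(1)\le9Q_{S-F_0}(1)$. Apply \eqref{Q3} to $\sigma$ and
\[
\psi(x)=\xi(mx)\cos(\omega\log(mx)+\phi),
\]
where $\xi\ge0$ is a fixed non-zero element of $C_c^\infty(1,2)$. For large $\omega$ we have $|\int\psi\,d\sigma|\ge c$ and $\|\psi\|_2+\|\psi'\|_2\le C\omega$. Thus $Q_{S-F_0}(1)\ge c/\omega^2$, and the last claim follows from \eqref{cub}.
\end{proof}

\begin{theorem}\label{reverse}
Let $K\ge2$. For all sufficiently small $\varepsilon$,
\[
\frac c{\log^2\varepsilon}\le\sup\{\Hz_b(F):\ F\in\F_K,\ \M_a(F)\le\varepsilon\}\le\frac C{\log^2\varepsilon}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{chirp} with $\omega=2N$.

Let $F\in\F_K$ satisfy $\M_a(F)\le e^{-N}$. Apply Lemma \ref{tauber} to the pair $(TF,F)$, with $a$ in place of $b$. Since $1-TF\le2(1-F)$, the truncation is negligible, and we get
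\begin{equation}\label{rho}
\|TF-F\|_2\le C/N .
\end{equation}
Define $\lambda$ by $L_F(\lambda)=1/2$, and let $\eta$ be the signed measure with distribution function $D=F-F_0(\lambda\,\cdot)$. By compactness of $\F_K$ and Characterization \ref{puri}, any sequence of such $F$ with $N\to\infty$ converges weakly to $F_0$. Hence $\lambda\to1$ uniformly.

\emph{Step 1: there is $c>0$ such that, for large $N$, $|\hat\eta(u)|\le1/4$ whenever $|u|\le cN$.} Suppose not. Then there are $N_n\to\infty$, corresponding distributions $F_n$ with densities $f_n$, and positive $u_n=o(N_n)$ with $|\hat\eta_n(u_n)|>1/4$. Weak convergence forces $u_n\to\infty$.

Along a subsequence, $e^{iu_nx}f_n(x)$ converges weakly in $L^1$ to a function $v$, with $|v(x)|\le e^{-x}$ and $|\int v|\ge1/4$. By \eqref{rho} and integration by parts, $e^{iu_nx}d(TF_n-F_n)(x)$ tends to zero in the sense of distributions on $(0,\infty)$. On this half-line, $e^{iu_nx}dTF_n(x)$ is twice the convolution of $e^{iu_nx}dF_n(x)$ with its conjugate reflection. Passing to the limit, we obtain
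\[
v(x)=2\int_0^\infty v(x+y)\overline{v(y)}\,dy\quad\text{for almost all }x>0 .
\]
Let $s\in(0,1]$ be the essential supremum of $e^x|v(x)|$. The equation gives $s\le2s\int_0^\infty e^{-y}|v(y)|dy$. This is possible only if $|v(x)|=e^{-x}$ almost everywhere.

Write $v(x)=e^{-x+i\phi(x)}$. Then $\int f_n(x)\cos(u_nx-\phi(x))dx\to1$. By Jensen's inequality and the Riemann--Lebesgue lemma, for every $j\ge1$,
\[
1\le\lim_{n\to\infty}\int_0^\infty Ke^{-x/2}\cos^{2j}(u_nx-\phi(x))\,dx=2K\binom{2j}j4^{-j}.
\]
This is false for large $j$, which proves the claim.

\emph{Step 2: $\|D\|_2\le C/N$.} Extend $D$ by zero to the negative half-line, and put
\[
U(x)=D(x)-2\lambda\int_0^\infty D(x+y)e^{-\lambda y}dy,\qquad x\in\R .
\]
The choice of $\lambda$ gives $\int_0^\infty D(x)e^{-\lambda x}dx=0$, so $U(x)=0$ for $x<0$. For $x>0$, the relations $1-TF(x)=2\int(1-F(x+y))dF(y)$ and $L_F(\lambda)=1/2$ give
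\[
U(x)=F(x)-TF(x)+2\int D(x+y)\,d\eta(y).
\]
Moreover $\hat U(u)=\frac{iu-\lambda}{iu+\lambda}\hat D(u)$, so $\|U\|_2=\|D\|_2$.

We estimate the last integral by Plancherel's theorem. For $|u|\le cN$ we use Step 1. For $|u|>cN$ we use $|\hat\eta\hat D|\le2|\hat\eta|/(cN)$ and $\|\hat\eta\|_2\le C$. Together with \eqref{rho}, this yields $\|D\|_2\le\frac12\|D\|_2+C/N$.

\emph{Step 3: conclusion.} Identity \eqref{id1}, applied to the distribution of $\lambda X$, reads
\[
L_F(t)-\frac\lambda{\lambda+t}=\frac{\lambda-t}{\lambda+t}\big(\Delta_F(t)-Q_\eta(t)\big).
\]
By \eqref{Q2}, Step 2 and Lemma \ref{hardy},
\begin{equation}\label{last}
\Big|L_F(t)-\frac\lambda{\lambda+t}\Big|\le Ce^{-N/4}+\frac{Ct}{N^2},\qquad0\le t\le N/a .
\end{equation}
On $\F_K$ we have $L_F(t)=1-t+O(t^2)$ uniformly. Taking $t=N^{-2}$ in \eqref{last} therefore gives $|\lambda-1|\le C/N^2$. So \eqref{last} remains true with $\lambda$ replaced by $1$. The range $t>N/a$ contributes negligibly to $\Hz_b(F)$, and hence $\Hz_b(F)\le C/N^2$.
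\end{proof}

\section{Asymptotic power}\label{s4}

Fix $\alpha\in(0,1/2)$. The $M$-test and the $H$-test reject when $nM_{n,a}$ and $nH_{n,b}$, respectively, exceed their null $(1-\alpha)$-quantiles. The limiting null distribution functions are continuous and strictly increasing on $(0,\infty)$, so these quantiles converge. The \emph{combined test} rejects when at least one of the two tests does. Its size is at most $2\alpha$.

We first show that a small distance does imply trivial power.

\begin{lemma}\label{couple}
Let $F_n\in\F_2$ converge weakly to $F_0$. Samples of size $n$ from $F_n$ and from $F_0$ can be defined on one probability space so that the following holds. If $\sqrt n\,\M_{a/2}(F_n)\to0$, then the two values of $nM_{n,a}$ differ by $o_P(1)$. If $\sqrt n\,\Hz_{b/2}(F_n)\to0$, then the two values of $nH_{n,b}$ differ by $o_P(1)$.
\end{lemma}

\begin{proof}
Take $X_i=F_n^{-1}(U_i)$ and $X_i^0=F_0^{-1}(U_i)$, with independent uniform $U_i$. Then $E(X_1-X_1^0)^2\to0$. Both means equal one, so $\sqrt n(\bar X-\bar X^0)\to0$ in probability.

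Let $P_n$ be the empirical distribution of the $X_i$, and put
\[
Y_n(s)=\sqrt n\,\Delta_{P_n}(s),\qquad Z_n(s)=\sqrt n\Big(L_{P_n}(s)-\frac1{1+\bar Xs}\Big).
\]
Define $Y_n^0$ and $Z_n^0$ in the same way from the $X_i^0$. A change of variable gives
\begin{equation}\label{cv}
nM_{n,a}=\int_0^\infty Y_n(s)^2\bar Xe^{-a\bar Xs}ds,\qquad nH_{n,b}=\int_0^\infty Z_n(s)^2\bar Xe^{-b\bar Xs}ds .
\end{equation}

For each $s$, $(Y_n(s)-Y_n^0(s))/\sqrt n$ is a V-statistic of degree two in the $U_i$. Its symmetric kernel $\xi_{n,s}$ is bounded by $2$, has mean $\Delta_{F_n}(s)$, and satisfies $E\xi_{n,s}^2\to0$. Hence
\[
E\big(Y_n(s)-Y_n^0(s)\big)^2\le C\big(E\xi_{n,s}^2+n\Delta_{F_n}(s)^2+1/n\big).
\]
Under the first condition, dominated convergence gives $|Y_n-Y_n^0|_{a/2}=o_P(1)$. The same variance bound gives $|Y_n^0|_{a/2}=O_P(1)$. For both samples, the first weight in \eqref{cv} equals $e^{-as}+o_P(1)e^{-as/2}$, uniformly in $s$. This proves the first statement.

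The second is proved in the same way, with a sample mean in place of the V-statistic. The additional term in $Z_n(s)-Z_n^0(s)$ is at most $s\sqrt n|\bar X-\bar X^0|$ in modulus.
\end{proof}

\begin{theorem}\label{power}
There are constants $c,A>0$ with the following properties.
\begin{enumerate}
\item For large $n$ there are $F_n\in\F_2$ with $d(F_n,\E)\ge c/\log n$, against which the power of the $M$-test tends to $\alpha$ and the power of the $H$-test tends to $1$. The same is true with the two tests interchanged.
\item For every $n$ and every distribution $F$ on $(0,\infty)$ with $d(F,\E)\ge An^{-1/6}$, the combined test rejects with probability at least $1-2\exp(-n\,d(F,\E)^2/2)$.
\item If $0<r_n=o(n^{-1/6})$, then for large $n$ there are $F_n\in\F_2$ with $d(F_n,\E)\ge r_n$, against which the power of the combined test differs from its size by $o(1)$.
\end{enumerate}
\end{theorem}

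\begin{proof}
Let $P_n$ be the empirical distribution of a sample from $F$. Since $d(P_n,\E)\le\|G_n-F_0\|_\infty$, Theorem \ref{cubic} gives
\begin{equation}\label{key}
d(F,\E)\le\|P_n-F\|_\infty+C\big(M_{n,a}^{1/2}+H_{n,b}^{1/2}\big)^{1/3}.
\end{equation}
We also use the inequality $P(\|P_n-F\|_\infty\ge y)\le2e^{-2ny^2}$ from \cite{massart}.

For the first statement, take $F_n=S_\omega$ from Lemma \ref{chirp}, with $\omega=\log n$. Then $\|\Delta_{F_n}\|_\infty\le C/n$, and $F_n$ converges weakly to $F_0$ by compactness of $\F_2$ and Characterization \ref{puri}. By Lemma \ref{couple}, the power of the $M$-test tends to $\alpha$, and $M_{n,a}=O_P(1/n)$. Now \eqref{key} implies that $H_{n,b}\ge c/\log^6n$ with probability tending to one. Thus the power of the $H$-test tends to $1$. Using $R_\omega$ instead of $S_\omega$ interchanges the two tests.

If neither test rejects, the last term of \eqref{key} is at most $C_1n^{-1/6}$ for a constant $C_1$. With $A=2C_1$, this forces $\|P_n-F\|_\infty\ge d(F,\E)/2$, and the second statement follows.

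For the third statement take $F_n=B_\delta$ with $\delta=Cr_n$, where $C$ is so large that $d(F_n,\E)\ge r_n$. By \eqref{bump}, both conditions of Lemma \ref{couple} hold. Since the null limits are continuous, the two coupled samples lead to the same decisions with probability tending to one.
\end{proof}

\section{Conclusion}

Passing from $X$ to $|X_1-X_2|$ adds to a Laplace transform test a non-negative quadratic term, a squared kernel distance from the exponential law. Local efficiencies along regular parametric families do not register this term. Because of it, the Puri--Rubin test detects some alternatives whose Laplace transforms are exponentially close to the null one, to the extent given by Theorem \ref{sharp}. The same term can cancel the linear part of the statistic, and the test then misses alternatives that Henze's test detects.

Identity \eqref{id2} prevents the two failures from occurring together. For fixed tuning parameters, the combined test has the exact rate $n^{-1/6}$ in Kolmogorov distance. This is slower than the rate $n^{-1/2}$ attainable with the empirical distribution function, but neither of the two tests has any polynomial rate on its own.

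\end{document}
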